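\documentclass[a4paper,12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Graph}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\widehat{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning a Graph Partition for Joint Regret with\\ Communication Constraints: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online convex optimization by a network of agents who share one regret and can only exchange $b$-bit messages with their neighbors. Van der Hoeven, Hadiji and van Erven showed that such agents can compete with the best partition of the network into candidate clusters, with a separate comparator of unknown norm in each cluster. We give a short, self-contained proof of this result, with the same dependence on the gradients, the delays, the number of candidates and the number of bits. The original proof learns scale and direction separately, and needs both a generalized prod bound and an adaptive algorithm for delayed feedback. We replace these by one potential, the hyperbolic cosine of the norm of the gradient sum, damped by the observed lag. Its first two derivatives are bounded by its value, so a single Taylor estimate covers both missing and compressed gradients in any dimension.
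\end{abstract}

\section{Introduction}

We study distributed online convex optimization for joint regret with communication constraints (DOCO-JC), as introduced by van der Hoeven, Hadiji and van Erven \cite{HHE}. It models networks in which computing is cheap but sending information is slow or costly.

The agents are the nodes of a graph $\Graph$. In round $t=1,\dots,T$ an adversary picks an agent $I_t$. This agent predicts $w_t\in\R^d$ and is shown a subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$, with $\|g_t\|\le G$. Every agent may then pass $b$ bits to its neighbors. The \emph{joint regret} of a subgraph $\F$ against $u\in\R^d$ is
\[
\Reg_\F(u)=\sum_{t:\,I_t\in\F}\big(\ell_t(w_t)-\ell_t(u)\big).
\]

Gradients travel one edge per round, so pooling all of them gives regret that grows with the diameter of $\Graph$. If the active agents form two small clusters far from each other, each cluster does better on its own. The right clusters depend on the adversary, however, and have to be learned. Fix a collection $\Q$ of connected subgraphs. A \emph{$\Q$-partition} is a family of disjoint members $\F_1,\dots,\F_r$ of $\Q$ that covers every agent that is ever active. Let $T_j$ be the number of rounds with $I_t\in\F_j$, let $D(\F)$ be the diameter of $\F$, and let $D_\Q=\max_{\F\in\Q}D(\F)$. The main theorem of \cite{HHE} is that the agents can achieve
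\begin{equation}\label{eq:main}
\sum_{j=1}^r\Reg_{\F_j}(u_j)=O\bigg(\sum_{j=1}^r\|u_j\|\Big(\sqrt{\Lambda(\F_j)\ln\big(1+|\Q|D(\F_j)\|u_j\|T_jG\big)}+2^{-b/(dD_\Q)}T_jG\Big)\bigg)
\end{equation}
for all $\Q$-partitions and all $u_1,\dots,u_r$ at once, up to additive terms that do not grow with the horizon. Here $\Lambda(\F_j)\le 2D(\F_j)G^2T_j$ is the \emph{lag}, defined in \eqref{eq:lag}, which reflects the gradients and delays that actually occur. Theorem~\ref{th:main} below proves \eqref{eq:main} with the additive terms written out. Theorem~\ref{th:stoch} gives the companion bound for stochastic encodings.

\paragraph{Approach and Organization of the Paper}
Nearly all the work lies in building, for one subgraph, an algorithm that tolerates missing and approximate gradients and has constant regret against $u=0$. In \cite{HHE} this task is split into learning a direction and learning a scale. The direction is left to an adaptive algorithm of Hsieh et al.\ \cite{Hsieh}, whose analysis reorders time to cope with non-monotone learning rates. The scale requires a many-variable extension of the prod bound, a concavity lemma, a rearrangement of double sums over missing gradients, and an estimate of a convex conjugate through the Lambert function.

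Section~\ref{sec:alg} gives an algorithm whose analysis needs none of these steps. The active agent plays the gradient of a potential, evaluated on the data it has received. Each missing round moves the argument of the potential only slightly, so we can expand the true change in potential around the agent's own point. Section~\ref{sec:com} supplies the encodings, and Section~\ref{sec:part} sums the predictions over subgraphs, as in \cite{HHE}.

The complete proof of \eqref{eq:main} consists of Appendices~\ref{app:alg}, \ref{app:det} and \ref{app:main}, and it invokes no outside result. Appendix~\ref{app:orig} shows that our key lemma also applies to the original algorithm. We do not revisit the lower bounds of \cite{HHE}.

\subsection{Related Work}

\paragraph{Decentralized Online Convex Optimization}
The closest work is \cite{HHE}, and we know of no other proof of \eqref{eq:main}. From it we keep the forwarding protocol, the deterministic encoding, the aggregation over subgraphs, and the idea of damping the potential by the part of the lag that an agent can see. Hsieh et al.\ \cite{Hsieh} prove lag bounds for several agents, without comparator-adaptivity. Qiu et al.\ \cite{Qiu} obtain comparator-adaptive dynamic regret under delays by a reduction to movement costs. They treat a single learner with exact gradients, whose information only grows, whereas here the next active agent may know less than the previous one. The multiplicative stability of exponential weights is a familiar tool against delays; see Cesa-Bianchi et al.\ \cite{CGMM}.

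\paragraph{Communication-Limited Settings}
Our stochastic encoding samples a vertex of a polytope containing the ball, as in vqSGD \cite{vq}. The polytope is a classical one; see \cite{BF,Kochol} on approximating the ball with few vertices. Zhang and Cutkosky \cite{ZC} offset gradient errors in unconstrained learning by penalizing large iterates, and one term of our potential plays a similar role.

\paragraph{Comparator-Adaptive Algorithms}
Potentials that depend on the norm of the gradient sum were used by McMahan and Orabona \cite{MO}. Mixing exponential potentials with a second-order correction over learning rates is the method of Squint \cite{Squint}, on which \cite{HHE} builds. Adding the iterates of several algorithms is due to Cutkosky \cite{Cut19}, and Jacobsen and Cutkosky \cite{JC} do so over a grid of learning rates. Our contribution is the combination of these ideas in Lemma~\ref{lem:round}, and its proof.

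\subsection{Further Assumptions and Notation}

The norm $\|\cdot\|$ is Euclidean, and $[t]=\{1,\dots,t\}$. The agents know $\Graph$, $\Q$, $G$ and $T$. We set $D(\F)=1$ if $\F$ is a single node. Constrained domains reduce to $\R^d$; see Appendix~\ref{app:remarks}.

\paragraph{Encoding the Gradients}
The active agent encodes $g_t$ in $k=\lfloor b/D_\Q\rfloor$ bits, which decode to a vector $\hg_t$. At the end of each round, every node passes on the codewords it holds from the latest $D_\Q$ rounds. This takes at most $b$ bits. As in \cite{HHE}, meta-data is not charged to $b$. We assume it gives the round and the origin of each codeword. An agent holding two gradients can then tell whether the earlier one was available when the later one was produced, which the algorithm of \cite{HHE} also needs.

For $I_t\in\F$, let $\gamma_\F(t)$ be the set of rounds $s<t$ with $I_s\in\F$ whose codeword has not reached $I_t$ by round $t$. Every such $s$ satisfies $t-s<D(\F)$. This is all we use about delays, so it does not matter whether routes that leave $\F$ are counted. The lag of $\F$ is
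\begin{equation}\label{eq:lag}
\Lambda(\F)=\sum_{t:\,I_t\in\F}\Big(\|g_t\|^2+2\|g_t\|\sum_{s\in\gamma_\F(t)}\|g_s\|\Big).
\end{equation}

\section{Comparator-Adaptive Algorithm for DOCO-JC}\label{sec:alg}

In this section we fix one subgraph $\F$, drop it from the notation, and renumber its rounds as $1,\dots,n$, where $n\le T$. In round $t$ the active agent knows $\hg_s$ for all $s$ in $S_t=[t-1]\setminus\gamma(t)$, and $\gamma(t)\subseteq\{t-D+1,\dots,t-1\}$. Given a bound $\eps\ge0$ on the encoding error, put
\[
A=G+2\eps,\qquad H=8DA .
\]
The following guarantee is proved in Appendix~\ref{app:alg}.

\begin{theorem}\label{th:single}
Suppose that $\|g_t\|\le G$ and $\|\hg_t-g_t\|\le\eps$ for all $t$. For any $\nu>0$ and all $u\in\R^d$, Algorithm~\ref{alg} satisfies $\sum_{t=1}^n\ip{w_t-u}{g_t}\le\nu+\|u\|\,\mathcal B$, where
\[
\mathcal B=\min\Big\{Gn,\ \ 3\eps n+3\sqrt{\Lambda\ln(e+\kappa n)}+2H\ln(1+\kappa)\Big\},\qquad\kappa=\frac{8H\|u\|}{\nu}.
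\]
\end{theorem}

The difficulty is that the predictions are unbounded, while the costs of a missing gradient and of an encoding error both grow with the size of the prediction. We therefore use a potential that dominates its own derivatives. Both costs are then small multiples of the potential, and damping it pays for them.

Write $s\sim t$ if $s=t$, $s\in\gamma(t)$ or $t\in\gamma(s)$. Each round is related to at most $2D$ rounds, and $\Lambda=\sum_{s\sim t}\|g_s\|\|g_t\|$, where the sum is over ordered pairs. The observable counterpart of the lag on a set $S$ of rounds is
\[
V(S)=\sum_{s,t\in S:\ s\sim t}a_sa_t,\qquad\text{where}\quad a_t=\|\hg_t\|+\eps\le A .
\]

Let $f(\theta)=\cosh\|\theta\|$, which is smooth on $\R^d$. Its gradient has norm $\sinh\|\theta\|$. Its Hessian has eigenvalue $\cosh\|\theta\|$ along $\theta$ and $\sinh\|\theta\|/\|\theta\|$ orthogonally to $\theta$. Hence
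\begin{equation}\label{eq:f}
f>0,\qquad\|\nabla f\|\le f,\qquad\|\nabla^2f\|_{\mathrm{op}}\le f .
\end{equation}
For a learning rate $\eta>0$, let $\theta(S)=-\eta\sum_{s\in S}\hg_s$ and $c(S)=\eta\eps|S|+\eta^2V(S)$. The potential and its prediction are
\begin{equation}\label{eq:pot}
\Phi_\eta(S)=e^{-c(S)}f\big(\theta(S)\big),\qquad w_t^\eta=\eta\,e^{-c(S_t)}\,\nabla f\big(\theta(S_t)\big).
\end{equation}

\begin{algo}\label{alg}
Let $\eta_i=2^{-i}/H$ and $K=1+\lfloor\log_4T\rfloor$. In round $t$, play $w_t=\nu\sum_{i=1}^K2^{-i}\,w_t^{\eta_i}$.
\end{algo}

The prediction depends only on $\sum_{s\in S_t}\hg_s$, $|S_t|$ and $V(S_t)$, all of which the active agent knows. Its loss is nevertheless covered by the potential of \emph{all} rounds so far.

\begin{lemma}\label{lem:round}
Suppose that $\|g_t\|\le G$ and $\|\hg_t-g_t\|\le\eps$ for all $t$. For any smooth $f$ satisfying \eqref{eq:f} and any $0<\eta\le1/(2H)$,
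\[
\ip{w_t^\eta}{g_t}\le\Phi_\eta([t-1])-\Phi_\eta([t]).
\]
\end{lemma}

To prove the lemma, we linearize the change in potential at $S_t$. The remainder is at most $\Phi_\eta(S_t)$ times the increment of $\eta^2V$ in round $t$, so the second term of $c$ cancels it. The encoding error costs at most $\eps\|w_t^\eta\|\le\eta\eps\,\Phi_\eta(S_t)$, so the first term of $c$ cancels that. Theorem~\ref{th:single} then follows by telescoping and keeping one well-chosen $\eta_i$.

\section{Limited Communication}\label{sec:com}

We need two standard ways of describing a vector $g$ with $\|g\|\le G$ in $k$ bits. Their proofs are included in Appendix~\ref{app:com}.

\paragraph{Deterministic Encodings}
Rounding to a net makes the error exponentially small in $k/d$.

\begin{lemma}\label{lem:det}
There is a deterministic $k$-bit encoding with $\|\hg-g\|\le3\cdot2^{-k/d}G$.
\end{lemma}

\paragraph{Stochastic Encodings}
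For $k<d$ this error bound is useless, but an unbiased encoding of moderate norm still exists.

\begin{lemma}\label{lem:stoch}
If $k\ge3\lceil\log_2d\rceil+2$, there is a randomized $k$-bit encoding with $\E[\hg]=g$ that always satisfies $\|\hg\|\le\widehat G:=6G\sqrt{1+d/k}$.
\end{lemma}

\section{Learning a $\Q$-Partition}\label{sec:part}

\paragraph{Iterate Addition}
Following \cite{Cut19,HHE}, run a copy of Algorithm~\ref{alg} on each $\F\in\Q$, with $D=D(\F)$ and $\nu=1/|\Q|$. All copies read the same codewords. Denote their predictions by $w_t^\F$, and play
\begin{equation}\label{eq:sum}
w_t=\sum_{\F\in\Q:\ I_t\in\F}w_t^\F .
\end{equation}
Copies outside a given partition are compared with $0$, and together they cost at most $1$. This gives the main theorem, which is proved in Appendix~\ref{app:main}. Below, $C$ denotes a universal constant.

\begin{theorem}[Learning a $\Q$-Partition, Deterministic Encoding]\label{th:main}
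Use the encoding of Lemma~\ref{lem:det} and set $\eps=3\cdot2^{-k/d}G$. For every $\Q$-partition $\{\F_1,\dots,\F_r\}$ and all $u_1,\dots,u_r\in\R^d$, the predictions \eqref{eq:sum} satisfy
\[
\sum_{j=1}^r\Reg_{\F_j}(u_j)\le2+C\sum_{j=1}^r\|u_j\|\Big(\sqrt{\Lambda(\F_j)L_j}+2^{-b/(dD_\Q)}T_jG+E_j\Big),
\]
where
\[
L_j=\ln\big(1+|\Q|D(\F_j)\|u_j\|T_jG\big),\qquad
E_j=G\min\Big\{T_j,\ D(\F_j)\ln\big(1+|\Q|D(\F_j)\|u_j\|G\big)\Big\}.
\]
Moreover, $\sqrt{\Lambda(\F_j)L_j}+E_j\le3G\sqrt{D(\F_j)T_jL_j}$.
\end{theorem}

The last claim gives the worst-case form announced in the introduction of \cite{HHE}. The constant $2$ and the terms $E_j$ stay bounded as the horizon grows. They are also present in \cite{HHE}, inside the $O(\cdot)$: the explicit bounds there contain $|\Q|\nu=1$ and, for each cell, $276\|u\|GD\ln\max\{e,312\|u\|GD/\nu\}$. Appendix~\ref{app:remarks} shows that they cannot simply be deleted.

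\begin{theorem}[Learning a $\Q$-Partition, Stochastic Encoding]\label{th:stoch}
Let $b\ge D_\Q(3\lceil\log_2d\rceil+2)$. Use the encoding of Lemma~\ref{lem:stoch}, and run each copy with $\eps=0$ and with $\widehat G=O\big(G\sqrt{1+dD_\Q/b}\big)$ in place of $G$. For every fixed $\Q$-partition and fixed $u_1,\dots,u_r\in\R^d$,
\[
\E\bigg[\sum_{j=1}^r\Reg_{\F_j}(u_j)\bigg]\le2+C\,\E\bigg[\sum_{j=1}^r\|u_j\|\,\widehat G\sqrt{D(\F_j)T_j\ln\big(1+|\Q|D(\F_j)\|u_j\|T_j\widehat G\big)}\bigg].
\]
\end{theorem}

The expectation on the right matters only if the activations are adaptive. Inside the logarithm, where we have $\widehat G$, the statement in \cite{HHE} shows $G$ and its proof gives $2dG$.

\section{Conclusion}

The partition bound of \cite{HHE} follows from one Taylor estimate, a net of the ball, and summing predictions over learning rates and subgraphs. The estimate uses only \eqref{eq:f} and a bound on the delays, so it may be useful for other potentials. As in the original work, $G$ and the delay bounds must be known in advance. We have not addressed whether the dependence on $|\Q|$ is optimal.

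\appendix

\section{Details of Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Psi(\theta,c)=e^{-c}f(\theta)$ and $Y(S)=(\theta(S),c(S))$, so that $\Phi_\eta(S)=\Psi(Y(S))$. Use the norm $|(\theta,c)|=\|\theta\|+|c|$. By \eqref{eq:f} and the product rule, the directional derivatives of $\Psi$ satisfy $|\Psi'[y]|\le\Psi\,|y|$ and $|\Psi''[y,z]|\le\Psi\,|y||z|$. The first bound says that $\ln\Psi$ is $1$-Lipschitz. Integrating the second along a segment therefore gives, for all $P,y,z$,
\begin{equation}\label{eq:taylor}
\Psi'(P+z)[y]\le\Psi'(P)[y]+e^{|z|}\,\Psi(P)\,|y||z| .
\end{equation}

Adding a round $s$ to any set increases $V$ by at most $2a_s\cdot2DA=Ha_s/2$. It thus moves $Y$ by at most
\begin{equation}\label{eq:move}
\eta\|\hg_s\|+\eta\eps+\eta^2Ha_s/2\le\tfrac54\eta a_s .
\end{equation}
Let $P=Y(S_t)$, $m=\sum_{s\in\gamma(t)}a_s$, and
\[
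y=Y([t])-Y([t-1])=\big(-\eta\hg_t,\ \ \eta\eps+\eta^2a_t(a_t+2m)\big).
\]
For $\sigma\in[0,1]$, write $Y([t-1])+\sigma y=P+z_\sigma$. We apply \eqref{eq:move} to round $t$ and to each of the at most $D-1$ rounds in $\gamma(t)$, and find
\[
|y|\le\tfrac54\eta a_t,\qquad|z_\sigma|\le\tfrac54\eta(m+\sigma a_t)\le\tfrac54\eta DA\le\tfrac5{64}.
\]
Since $(5/4)^2e^{5/64}<2$, inequality \eqref{eq:taylor} yields
\begin{align*}
\Phi_\eta([t])-\Phi_\eta([t-1])=\int_0^1\Psi'(P+z_\sigma)[y]\,d\sigma
&\le\Psi'(P)[y]+\Psi(P)\,\eta^2a_t(a_t+2m)\\
&=-\ip{w_t^\eta}{\hg_t}-\eta\eps\,\Psi(P),
\end{align*}
where the last step uses $\eta\nabla_\theta\Psi(P)=w_t^\eta$ and $\partial_c\Psi=-\Psi$. The right-hand side is at most $-\ip{w_t^\eta}{g_t}$, because $\|w_t^\eta\|\le\eta\Psi(P)$ and $\|\hg_t-g_t\|\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Let $U=\|u\|$ and $X=\|\sum_tg_t\|$. Sum Lemma~\ref{lem:round} over $t$, and over $i$ with weights $\nu2^{-i}$. Since $\Phi_\eta(\emptyset)=1$ and $\Phi_\eta>0$, we get for each $i\in[K]$
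\begin{equation}\label{eq:tele}
\sum_{t=1}^n\ip{w_t-u}{g_t}\le\nu+UX-\nu2^{-i}\Phi_{\eta_i}([n]).
\end{equation}
As $X\le Gn$, this proves the first bound in the minimum. For the second, we may assume $U>0$ and $n\ge1$.

From $\|g_t\|\le a_t\le\|g_t\|+2\eps$ we get $a_sa_t\le\|g_s\|\|g_t\|+4\eps A$. There are at most $2Dn$ related pairs, so
\begin{equation}\label{eq:V}
V([n])\le\Lambda+H\eps n .
\end{equation}
Also $\|\sum_t\hg_t\|\ge X-\eps n$ and $\cosh x\ge e^x/2$. Hence $\Phi_{\eta_i}([n])\ge\frac12e^{\eta_iZ}$, where $Z=X-3\eps n-\eta_i\Lambda$. Maximizing over $Z$ shows that, for all $\beta,\eta>0$,
\begin{equation}\label{eq:max}
UZ-\beta e^{\eta Z}\le\frac U\eta\ln\frac U{\eta\beta}.
\end{equation}
With $\beta=\nu2^{-i-1}$, inequality \eqref{eq:tele} becomes
\[
\sum_{t=1}^n\ip{w_t-u}{g_t}\le\nu+U\Big(3\eps n+\eta_i\Lambda+\frac{\ln(4^{i-1}\kappa)}{\eta_i}\Big).
\]
Let $L=\ln(e+\kappa n)$, and take the least $i\ge1$ with $\eta_i^2\Lambda\le L$. Then $\eta_i\Lambda\le\sqrt{\Lambda L}$. If $i=1$, the last fraction equals $2H\ln\kappa$, and we are done. If $i>1$, then $4\eta_i^2\Lambda>L\ge1$. Because $\Lambda\le2DG^2n\le H^2n$, this forces $4^{i-1}<n$. So $i\le K$, and the last fraction is at most $L/\eta_i\le2\sqrt{\Lambda L}$.
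\end{proof}

\section{Details of Section~\ref{sec:com}}\label{app:com}

\subsection{Deterministic Encoding}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
A maximal $\delta$-separated subset of the unit ball of $\R^d$ is a $\delta$-net. By comparing volumes, it has at most $(1+2/\delta)^d$ points. Take $\delta=3\cdot2^{-k/d}$. If $\delta\le1$, the net has at most $(3/\delta)^d=2^k$ points. If $\delta>1$, the origin alone is a $\delta$-net. Scale the net by $G$ and send the index of the point nearest to $g$.
\end{proof}

\subsection{Stochastic Encoding}

\begin{proof}[Proof of Lemma~\ref{lem:stoch}]
We may take $G=1$. It suffices to find at most $2^k$ points of norm at most $\widehat G$ whose convex hull contains the unit ball. The encoder then writes $g$ as a convex combination of these points and samples one according to the weights. For $d=1$, take $\pm1$.

For $d\ge2$ we have $k\ge5$, so $q=\lfloor k/4\rfloor\ge k/8$. Split the coordinates into $p=\lceil d/q\rceil$ blocks of size at most $q$. In the subspace of each block, take a $\frac12$-net of the unit ball with at most $5^q$ points, and scale it by $2\sqrt p$. This gives at most $d\,5^q\le2^{k/3}2^{2k/3}$ points, each of norm at most $2\sqrt{1+8d/k}\le\widehat G$.

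Every unit vector in a block has inner product at least $\frac12$ with some point of the unscaled net. The convex hull of the scaled net therefore contains that block's ball of radius $\sqrt p$. By Cauchy--Schwarz, the norms of the blocks of $g$ sum to at most $\sqrt p$, so $g$ lies in the convex hull of these $p$ balls.
\end{proof}

\section{Details of Section~\ref{sec:part}}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Put $u_\F=u_j$ if $\F=\F_j$, and $u_\F=0$ for every other $\F\in\Q$. Each active agent lies in exactly one $\F_j$. Convexity, \eqref{eq:sum} and Theorem~\ref{th:single} give
\begin{equation}\label{eq:add}
\sum_j\Reg_{\F_j}(u_j)\le\sum_j\sum_{t:\,I_t\in\F_j}\ip{w_t-u_j}{g_t}
=\sum_{\F\in\Q}\ \sum_{t:\,I_t\in\F}\ip{w_t^\F-u_\F}{g_t}\le1+\sum_j\|u_j\|\,\mathcal B_j,
\end{equation}
where $\mathcal B_j$ is the quantity $\mathcal B$ for $\F_j$ and $u_j$.

It remains to simplify $\mathcal B_j$. Let $x_j=|\Q|D(\F_j)\|u_j\|G$. If $x_jT_j<1$, then $\|u_j\|\mathcal B_j\le\|u_j\|GT_j<1/|\Q|$, so all such cells together contribute at most $1$. Suppose that $x_jT_j\ge1$. Since $\eps\le3G$, we have $H\le56D(\F_j)G$ and $\kappa\le448x_j$. Therefore $\ln(e+\kappa T_j)=O(L_j)$ and $\ln(1+\kappa)=O(\ln(1+x_j))$, so that
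\[
\mathcal B_j=O\Big(\sqrt{\Lambda(\F_j)L_j}+\eps T_j+E_j\Big).
\]
The main bound follows because $\eps\le6\cdot2^{-b/(dD_\Q)}G$. The last claim follows from $\Lambda(\F_j)\le2D(\F_j)G^2T_j$ and $E_j\le G\min\{T_j,D(\F_j)L_j\}\le G\sqrt{D(\F_j)T_jL_j}$. \qed

\subsection{Proof of Theorem~\ref{th:stoch}}

The vector $\hg_t$ is drawn with mean $g_t$ after $I_t$, $w_t$ and $g_t$ are determined. Replacing $g_t$ by $\hg_t$ in the linearized regret in \eqref{eq:add} therefore preserves its expectation. The copies receive $\hg_t$ without error, and $\|\hg_t\|\le\widehat G$. So the preceding proof applies to every realization, with $(\hg_t,\widehat G,0)$ in place of $(g_t,G,\eps)$. Use its last claim and take expectations. \qed

\subsection{Two Remarks on the Statement}\label{app:remarks}

\paragraph{Constrained Domains}
Both theorems extend to a closed convex domain $\mathcal W$ and comparators in $\mathcal W$, by the reduction of \cite{CO,Cut20}. The active agent computes the sum $v$ in \eqref{eq:sum}, plays its projection $w$ onto $\mathcal W$, and receives $g$. If $\ip{v-w}{g}\ge0$, it sets $g'=g$. Otherwise it obtains $g'$ by removing from $g$ its component along $v-w$. It then encodes $g'$. For $u\in\mathcal W$ we have $\ip{v-w}{w-u}\ge0$, which gives $\ip{w-u}{g}\le\ip{v-u}{g'}$ in both cases. Since $\|g'\|\le\|g\|$, the lag does not increase.

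\paragraph{The Additive Terms}
Suppose a deterministic algorithm met the bound of Theorem~\ref{th:main} without $E_j$, and with some constant $c_0\ge0$ in place of $2$. Take one agent, linear losses, $d=G=1$ and $b=T$. The bound at $u=0$, applied to sequences padded with zeros, shows that $W_t=c_0-\sum_{s\le t}w_sg_s$ is never negative. Since $g_t$ could be $\pm1$, this forces $|w_t|\le W_{t-1}$. On the sequence $g_t=-1/T$ we then have $W_T\le c_0(1+1/T)^T\le ec_0$, so the regret against $u>0$ is at least $c_0+u-ec_0$. But $\Lambda=1/T$, so the supposed bound tends to $c_0$ as $T\to\infty$. This is a contradiction for $u>ec_0$.

\section{Analysis of the Original Algorithm}\label{app:orig}

Nothing above depends on this appendix. It shows that Lemma~\ref{lem:round} also replaces the generalized prod bound for the algorithm of \cite{HHE}, with its original tuning. We use the notation of Section~\ref{sec:alg}, with $\eps\le3G$ and $U=\|u\|$.

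That algorithm plays $v_tz_t$, where the direction $z_t$ lies in the unit ball. Let $h_t=\ip{z_t}{g_t}$ and $x_t=\ip{z_t}{\hg_t}+\eps$, so that $h_t\le x_t\le h_t+2\eps$ and $|x_t|\le a_t$. The scale is exactly $v_t=\nu\int w_t^\eta\,d\rho(\eta)\ge0$, where $w_t^\eta$ is given by \eqref{eq:pot} in dimension one, with $f=\exp$ and with the $x_t$ treated as exact gradients. The prior $\rho$ has density proportional to $e^{-\eta^2}$ on an interval $[0,\alpha]$, where $\alpha\le1/(2H)$ and $1/\alpha=O(DG)$. Since $\exp$ satisfies \eqref{eq:f}, Lemma~\ref{lem:round} gives
\[
\sum_tv_th_t\le\sum_tv_tx_t\le\nu-\nu\int\Phi_\eta([n])\,d\rho(\eta).
\]

Fix $\eta\in(0,\alpha]$ and let $Z=-\sum_th_t-3\eps n-\eta(\Lambda+1)$. If $Z\ge0$, then by \eqref{eq:V} the interval $[\eta/2,\eta]$ contributes at least $\frac\eta{2\alpha}e^{\eta Z/2}$ to the integral. Inequality \eqref{eq:max} now gives
\[
\sum_t(v_t-U)h_t\le\nu+U\Big(3\eps n+\eta(\Lambda+1)+\frac2\eta\ln\Big(1+\frac{4\alpha U}{\nu\eta^2}\Big)\Big).
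\]
If $Z<0$, the same bound follows by dropping the integral. Choose $\eta=\min\{\alpha,\sqrt{L'/(\Lambda+1)}\}$, where $L'=\ln\big(e+4U(1/\alpha+\alpha(\Lambda+1))/\nu\big)$. The factor multiplying $U$ is then at most
\[
3\eps n+3\sqrt{(\Lambda+1)L'}+\frac2\alpha\ln\Big(1+\frac{4U}{\alpha\nu}\Big).
\]
The term $\Lambda+1$ comes from the prior and also appears in \cite{HHE}. For $G\ge1$ we have $L'=O(\ln(e+\kappa n))$.

The linearized regret equals $\sum_t(v_t-U)h_t+\sum_t\ip{Uz_t-u}{g_t}$. The directions come from AdaDelay-Dist \cite{Hsieh}. On inputs of norm at most $A$, with delays at most $D$ and lag $\Lambda'$, its linear regret on the unit ball is $O(\sqrt{\Lambda'}+DA)$. Here $\Lambda'\le V([n])$, so by \eqref{eq:V} the second sum is at most $U\cdot O(\sqrt\Lambda+\eps n+DG)$. Inserting both bounds into \eqref{eq:add} recovers the partition guarantee for the original algorithm.

\end{document}
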